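# Nearest Neighbor Prescriptions Need Exponentially Many Sample Paths in Multistage Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted sample average approximation of Bertsimas and McCord for $T$-stage problems with $d$-dimensional covariates. For $k$-nearest neighbor ($k$NN) weights, they bound the regret linearly in $T$, assuming a lower bound on the probability of every ball in the covariate support. We show that without this assumption $k$NN weights need exponentially many sample paths in $T$. The base of the exponential is the kissing number of $\mathbb R^d$, up to a factor polynomial in $d$. On the same problems, tree weights need only $O_d((T/\epsilon)^{d+2})$ paths for regret $\epsilon$. The hard instances are linear programs whose noise levels and Lipschitz constants do not grow with $T$. A superpolynomial lower bound remains when $k$ is chosen in hindsight at every stage, and an exponential one holds for compactly supported kernel weights.

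## 1 Introduction

A natural way to use covariates in a dynamic problem is to estimate each conditional expectation by a weighted average of historical outcomes. Nearest neighbors, kernels and trees all supply such weights. For Lipschitz regression they achieve the same rate. Averaging is also nonexpansive, so one might expect the errors of $T$ stages simply to add up for each of them.

The errors do add up, but they are incurred at the covariates visited by the *estimated* process. We show that nearest neighbor and kernel weights can steer this process into a set that the true process visits with exponentially small probability. The decision then rests on an exponentially small part of the data. Tree weights cannot do this.

### 1.1 Multistage Optimization and Weighted Sample Average Approximation

We use the model of Bertsimas and McCord (2019). At time $t$, in state $s_t$, the decision maker sees an uncertain quantity $Y_t$ and a covariate $X_t$. She chooses $z\in Z_t(s_t,Y_t)$, pays $g_t(z)$, and moves to state $f_t(z)$. With $V_T=0$ and the convention $X_T=0$, the value functions satisfy

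$$
\begin{aligned}
Q_t(s;y,x)&=\min_{z\in Z_t(s,y)}\{g_t(z)+V_t(z,x)\},\\
V_t(z,x)&=\mathbb E[Q_{t+1}(f_t(z);Y_{t+1},X_{t+1})\mid X_t=x].
\end{aligned}
$$

The data are $N$ independent paths $(X^i_t,Y^i_t)_t$. Given weights $w^t_i(x)$ computed from the stage $t$ covariates, the method defines $\hat Q_t$ from $\hat V_t$ in the same way, where $\hat V_T=0$ and

$$
\hat V_t(z,x)=\sum_{i=1}^N w_i^t(x)\,\hat Q_{t+1}(f_t(z);Y^i_{t+1},X^i_{t+1}). \tag{1}
$$

It prescribes a minimizer $\hat z$ of $g_0+\hat V_0(\cdot,x_0)$ over $Z_0$. The regret is

$$
R_N=g_0(\hat z)+V_0(\hat z,x_0)-\min_{z\in Z_0}\{g_0(z)+V_0(z,x_0)\}.
$$

Theorem 4 of Bertsimas and McCord gives, for $k$NN weights, regret $\widetilde O_p(TN^{-1/3})$ if $d=1$ and $\widetilde O_p(TN^{-1/(2d)})$ if $d\ge2$. It relies on their Assumption 7, the mass condition

$$
P(\|X_t-x\|\le r)\ge g\,r^d\qquad\text{for } x\in\operatorname{supp}X_t,\ 0<r\le1, \tag{2}
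$$

with $g>0$. One reason for such a condition is that the query $x_0$ may be atypical. We remove that reason by taking $X_0$ constant, so that the decision maker faces exactly the distribution that generated the data. We then ask how the regret depends on $T$ and $g$.

### 1.2 Related Work

The single-stage framework is due to Bertsimas and Kallus (2020). Dynamic programming with local averages was studied by Gordon (1995) and Ormoneit and Sen (2002). In regression, the average error of $k$NN can be bounded without a condition like (2) (Györfi et al. 2002).

The multistage guarantees we know that are polynomial in the horizon keep some such condition. Improving on Shah and Xie (2018), Zhao and Lai (2023) obtain error $\widetilde O(N^{-1/(d+2)})$ times the effective horizon for $k$NN $Q$-learning. They assume Lipschitz transition densities, together with a density lower bound or a tail condition. Park and Hanasusanto (2024) obtain sample complexity $\widetilde O(T^{d+3}\epsilon^{-d-2})$ for kernel weights when the transition density is bounded below. Giegrich et al. (2023) prove consistency of $k$NN path resampling under weak conditions, for a fixed horizon.

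Exponential error growth is known in off-policy evaluation with linear features (Wang et al. 2021). Our setting has no distribution shift and no extrapolation. A closer precedent is the stochastic mesh of Broadie and Glasserman (2004), where likelihood ratio weights can make the variance grow exponentially, and equalizing the total weight entering each node prevents this.

That a point can be a neighbor of only boundedly many others is Stone's (1977) lemma. For its connection with kissing numbers, see Miller et al. (1997). Points that are neighbors unusually often are called hubs (Radovanović et al. 2010). We know of no earlier result showing that their effect compounds exponentially over the stages of (1).

### 1.3 Contributions and Structure

Let $\tau_d$ be the kissing number, the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least one. It satisfies $2\le\tau_d\le3^d$ and grows exponentially in $d$ (Conway and Sloane 1999).

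1. In Section 3, we prove upper bounds by standard arguments. Without (2), tree weights achieve regret $O_d(TN^{-1/(d+2)})$. For the same guarantee, $k$NN weights need at most $O_d((\tau_d+1)^T)$ times as many paths.
2. In Section 4.1, we prove our main result, a corresponding lower bound for $k$NN weights. It holds for all $N$, $T$, $k$ and $g$, with a base $\beta_d>1$ that is at least $\tau_d/(80d)^2$.
3. In Section 4.2, we construct a one-dimensional instance on which all choices of stagewise neighborhood sizes fail simultaneously.
4. In Section 4.3, we prove an exponential lower bound for kernel weights.

## 2 Approach

Our approach is to express the regret through a random walk on the training paths. We first specify the weights and the problems.

**Definition 1.** Let $r(x)$ be the distance from $x$ to its $k$th nearest point among $X_t^1,\dots,X_t^N$. The *$k$NN weights* give $1/k$ to each point at distance less than $r(x)$, and divide the remainder equally among the points at distance $r(x)$.

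**Definition 2.** *Tree weights* are uniform on the training points in the leaf containing $x$. The partition may depend on the stage $t$ covariates and on independent randomness. *Forest weights* are averages of finitely many tree weights.

**Definition 3.** *Kernel weights* are proportional to $\phi(\|x-X^i_t\|/h)$. Here $\phi$ is nonincreasing, $\phi(0)=1$, $\phi>0$ on $[0,1)$, and $\phi=0$ on $(1,\infty)$.

**Assumption 1 (Regularity).** We have $X_0=0$ and $X_t\in[0,1]^d$. Given $X_t$, the pair $(X_{t+1},Y_{t+1})$ is independent of the past. The stage $t$ feasible sets are nonempty subsets of a compact set $W_t\subset\mathbb R^p$ of diameter at most $D$, and all minima are attained.

**Assumption 2 (Continuity).** For $z\in W_t$, the function $Q_{t+1}(f_t(z);y,x)$ is $L$-Lipschitz in $z$, and $V_t(z,x)$ is $M$-Lipschitz in $x$.

**Assumption 3 (Noise).** For $z\in W_t$, the variable $Q_{t+1}(f_t(z);Y_{t+1},X_{t+1})-V_t(z,X_t)$ is $\sigma$-subgaussian given $X_t$.

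For $0\le g\le d^{-d/2}$, let $\mathcal P(T,d,g)$ be the class of problems satisfying (2) and Assumptions 1–3 with $p,D,L,M,\sigma\le d+4$. Any larger fixed bounds would change only the constants in our results. When $g=0$, condition (2) is void and we read $1/g=\infty$. Throughout, $T\ge2$ and $1\le k\le N$.

Since $X_0$ is constant, all stage 0 weights equal $1/N$. Define the *walk* $I_1,\dots,I_T$ by taking $I_1$ uniform on $\{1,\dots,N\}$ and

$$
P(I_{t+1}=l\mid I_t=i,\ \text{data})=w^t_l(X^i_t).
$$

This is a resampled path in the sense of Lall and Sharma (1996) and Giegrich et al. (2023). The index $I_t$ depends on the data only through the stages before $t$.

### 2.1 Notation

Unmarked norms are Euclidean. The positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

| Symbol | Meaning |
|---|---|
| $\pi_t$ | Distribution of $I_t$ given the data |
| $\Delta_t$ | Jump length $\lVert X_t^{I_{t+1}}-X_t^{I_t}\rVert_\infty$ |
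| $\nu_t$ | Euclidean norm of the weight vector $w^t(X_t^{I_t})$ |
| $\bar P(E_t)$ | Time average $\frac1{T-1}\sum_{t=1}^{T-1}P(E_t)$ |
| $\mathcal R_k(g)$ | Supremum of $\mathbb ER_N$ over $\mathcal P(T,d,g)$ for $k$NN weights |
| $\Phi(\Gamma)$ | $k^{-1/2}+\min\{1,(\Gamma k/N)^{1/d}\}$ |

We use the following Chernoff bounds for a sum $S$ of independent indicators with mean $\mu$, where $\mu'\ge\mu$ and $0<\eta\le1$:

$$
P(S\le\mu/2)\le e^{-\mu/8},\qquad P(S\ge2\mu')\le e^{-\mu'/3},\qquad P(|S-\mu|\ge\eta\mu)\le2e^{-\eta^2\mu/3}.
$$

## 3 Finite Sample Guarantees

### 3.1 Tree and Forest Weight Functions

**Theorem 1.** *Use tree or forest weights with at most $n$ leaves per tree. Let $D_t$ be the diameter of the leaf containing $X_t^i$, averaged over $i$ and over the trees. On $\mathcal P(T,d,0)$,*

$$
\mathbb ER_N\le C_d\Big(T\sqrt{n/N}+\sum_{t=1}^{T-1}\mathbb ED_t\Big).
$$

*In particular, the tree whose leaves are dyadic cubes of side $\asymp N^{-1/(d+2)}$ has $\mathbb ER_N\le C_dTN^{-1/(d+2)}$.*

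The proof uses a bound that applies to all three families of weights.

**Lemma 1.** *On $\mathcal P(T,d,0)$, $\ \mathbb ER_N\le C_d\big(N^{-1/2}+\sum_{t=1}^{T-1}\mathbb E[\Delta_t+\nu_t]\big)$.*

*Proof.* Put $e_t(x)=\sup_{z\in W_t}|\hat V_t(z,x)-V_t(z,x)|$, so that $R_N\le2e_0(0)$ and $e_T=0$. Put

$$
S_t(z,x)=\sum_iw_i^t(x)\big[Q_{t+1}(f_t(z);Y^i_{t+1},X^i_{t+1})-V_t(z,X_t^i)\big].
$$

Since $|\hat Q_{t+1}-Q_{t+1}|\le e_{t+1}$,

$$
e_t(x)\le\sup_z|S_t(z,x)|+M\sum_iw^t_i(x)\|X_t^i-x\|+\sum_iw_i^t(x)\,e_{t+1}(X^i_{t+1}).
$$

Iterating bounds $e_0(0)$ by the sum over $t$ of the first two terms, averaged along the walk. The second term contributes at most $M\sqrt d\,\mathbb E\Delta_t$, and vanishes at $t=0$.

For the first term, condition on the data through stage $t$, the weights, and $I_t$. The summands of $S_t$ are then independent and centered. Each $S_t(z,X_t^{I_t})$ is $\sigma\nu_t$-subgaussian. By Hoeffding's lemma, the increment from $z$ to $z'$ is $L\|z-z'\|\nu_t$-subgaussian. The set $W_t$ has a $u$-net of size at most $(3D/u)^p$ for $u\le D$. Dudley's entropy integral bound (Vershynin 2018, Theorem 8.1.3) therefore bounds the expected supremum by $C(\sigma+LD\sqrt p)\nu_t$. At $t=0$ the same holds with $N^{-1/2}$ in place of $\nu_t$. ∎

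*Proof of Theorem 1.* The matrix $(w_l^t(X_t^i))_{i,l}$ is stochastic and symmetric, so every $\pi_t$ is uniform. Hence $\mathbb E\Delta_t\le\mathbb ED_t$. For one tree with leaf counts $N_1,\dots,N_n$, the average of $\nu_t$ is $\sum_j\sqrt{N_j}/N\le\sqrt{n/N}$. The triangle inequality extends this to forests. Now apply Lemma 1. ∎

### 3.2 $k$-Nearest Neighbor Weight Functions

**Theorem 2.** *We have $\mathcal R_k(g)\le C_dT\,\Phi((\tau_d+1)^T)$. If $N\ge2$ and $k\ge\log N$, then also $\mathcal R_k(g)\le C_dT\,\Phi(1/g)$.*

The exponential factor appears because the columns of the $k$NN matrix need not sum to one. The next lemma collects two classical geometric facts.

**Lemma 2.** *For any $x^1,\dots,x^N\in[0,1]^d$ and any $l$,*

$$
\sum_iw_l(x^i)\le\tau_d+1\qquad\text{and}\qquad\sum_ir(x^i)^d\le k(2\sqrt d)^d.
$$

*Proof.* Points equal to $x^l$ contribute at most one to the first sum, by symmetry. Among the other points with $w_l(x^i)>0$, select one, $x^i$, farthest from $x^l$. Discard all whose direction from $x^l$ makes an angle below $60^\circ$ with that of $x^i$. The discarded points, including $x^i$, are strictly closer to $x^i$ than $x^l$ is. So there are fewer than $k$ of them. Repeat until no points remain. The selected directions are at least $60^\circ$ apart, so there are at most $\tau_d$ rounds, each contributing at most one.

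Next consider the open balls with centers $x^i$ and radii $r(x^i)/2$. If several share a point and $i$ indexes the largest, all their centers are at distance less than $r(x^i)$ from $x^i$. So no point lies in $k$ of these balls. They all lie in one ball of radius $\sqrt d$, and comparing volumes gives the second bound. ∎

*Proof of Theorem 2.* We have $\nu_t\le k^{-1/2}$ and $\Delta_t\le\min\{1,r(X_t^{I_t})\}$. Lemma 2 gives $\max_i\pi_t(i)\le(\tau_d+1)^T/N$. By Jensen's inequality and Lemma 2 again,

$$
\sum_i\pi_t(i)\,r(X_t^i)\le2\sqrt d\,\big((\tau_d+1)^Tk/N\big)^{1/d}.
$$

Lemma 1 yields the first claim.

For the second, let $\rho^d=16k/(g(N-1))$. If $\rho>1$, use $\Delta_t\le1$. Otherwise (2) gives $P(r(X_t^i)>\rho)\le e^{-2k}\le N^{-2}$ for each $i$. Thus $\mathbb E\Delta_t\le\rho+1/N$, and Lemma 1 applies. ∎

## 4 Lower Bounds

### 4.1 $k$-Nearest Neighbor Weight Functions

**Theorem 3.** *For every $d\ge1$ there is $\beta_d>1$, with $\beta_d\ge\tau_d/(80d)^2$, such that for all $N,T,k,g$,*

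$$
\mathcal R_k(g)\ \ge\ c_d\,T\,\Phi\big(\min\{\beta_d^{\,T},1/g\}\big).
$$

*This holds already for multistage linear programs in which $X_1,\dots,X_{T-1}$ is a stationary Markov chain with an absolutely continuous marginal.*

For $k\ge\log N$, Theorems 2 and 3 differ only in the constant factor and the base of the exponential. They match up to a constant factor once $\beta_d^T\ge1/g$. In particular, the factor $g^{-1/d}$ in the bound of Bertsimas and McCord cannot be removed while keeping a polynomial dependence on $T$.

**Corollary 1.** *Let $0<\epsilon\le c_dT$, and let $N^*$ be the least $N$ for which $\min_k\mathcal R_k(0)\le\epsilon$. Then*

$$
c_d\,\beta_d^{\,T}\,(T/\epsilon)^{d+2}\ \le\ N^*\ \le\ C_d\,(\tau_d+1)^T\,(T/\epsilon)^{d+2}.
$$

*Dyadic tree weights reach the same regret with $C_d(T/\epsilon)^{d+2}$ paths.*

*Proof.* Theorem 3 forces $k\ge c_d(T/\epsilon)^2$ and $N\ge c_d\beta_d^Tk(T/\epsilon)^d$. The upper bounds follow from Theorem 2 with $k\asymp(T/\epsilon)^2$ and from Theorem 1. ∎

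The proof of Theorem 3 needs three lemmas. The first two give a converse to Lemma 1. Fix any Markov covariate process in $[0,1]^d$ with $X_0=0$. Let $\xi_1,\dots,\xi_T\in[-1,1]$ be i.i.d., centered, and independent of the covariates. Define

$$
A=\sum_{t=1}^{T-1}\mathbb E[\Delta_t\mid\text{data}],\qquad
B=\sum_{t=1}^{T-1}\sum_i\pi_t(i)\Big|\sum_lw_l^t(X_t^i)\,\xi^l_{t+1}\Big|.
$$

**Lemma 3.** *For each $\epsilon>0$ there is a multistage linear program in $\mathcal P(T,d,0)$ with these covariates such that, for any weights, $\max\{A,B\}>\epsilon$ implies $R_N\ge\epsilon$.*

*Proof.* Let $Y_t=(X_{t-1},X_t,\xi_t)$ and $f_t(z)=z$, where

$$
z=(a,b,v,u,c)\in W_t=[0,1]^2\times[0,1]^d\times[-1,1]\times[-1,2].
$$

At time 0 require $v=0$ and $u=c=0$, and let $g_0(z)=\epsilon(b-a)$. At time $t\ge1$, given the previous decision $z^-$ and $y=(y',y'',\xi)$, the cost is $g_t(z)=c$ and the constraints are

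$$
a=a^-,\quad b=b^-,\quad v=ay'',\quad|u|\le b,\quad c\ge\|v^--a^-y'\|_\infty+u^-\xi.
$$

Thus $a$ is the size of a paid contract to record each covariate, with a penalty for discrepancies. The variable $b$ buys the right to make fair bets.

Backward induction gives, for $t<T$,

$$
\begin{aligned}
Q_{t+1}(z;y,x)&=\|v-ay'\|_\infty+u\xi+a\|y''-x\|_\infty,\\
V_t(z,x)&=\|v-ax\|_\infty.
\end{aligned}
$$

The last term of $Q_{t+1}$ vanishes on every path, and is absent when $t+1=T$. So the assumptions hold with $p=d+4$, $D=\sqrt{d+15}$, $L=3$ and $M=\sigma=1$. Also $V_0(\cdot,0)=0$ on $Z_0$, so the regret of $(a,b)$ is $\epsilon(1-a+b)$.

The same induction applied to (1) shows that

$$
\hat V_t(z,x)=\sum_lw_l^t(x)\big(\|v-aX_t^l\|_\infty+u\xi^l_{t+1}\big)+aA_t(x)-bB_t(x),
$$

where $A_t,B_t$ do not depend on $z$. Indeed, at training point $i$ of stage $t$ the constraints force $v=aX_t^i$. Minimizing over $u$ then turns the sum into

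$$
a\sum_lw_l^t(X_t^i)\|X_t^i-X_t^l\|_\infty-b\Big|\sum_lw_l^t(X_t^i)\,\xi_{t+1}^l\Big|.
$$

This expression enters $\hat V_0$ with coefficient $\pi_t(i)$. The estimated objective at time 0 is therefore $a(A-\epsilon)+b(\epsilon-B)$. Every minimizer has $a=0$ if $A>\epsilon$, and $b=1$ if $B>\epsilon$. ∎

**Lemma 4.** *Suppose $\bar P(\Delta_t\ge r)\ge\theta$ or $\bar P(\nu_t\ge r)\ge\theta$, with $r,\theta>0$. Then some problem as in Lemma 3 has $\mathbb ER_N\ge c\theta^2rT$, where $c>0$ is absolute.*

*Proof.* In the first case, the variable $\frac1{T-1}\sum_tP(\Delta_t\ge r\mid\text{data})$ lies in $[0,1]$ and has mean at least $\theta$. So it exceeds $\theta/2$ with probability at least $\theta/2$. On that event $A>\epsilon:=r\theta(T-1)/2$.

In the second case, let the $\xi_t$ be uniform signs. For fixed $w$, the Paley–Zygmund inequality gives $P(|\sum_lw_l\xi^l|\ge\|w\|/2)\ge3/16$. Repeat the argument for $B$, with $r/2$ and $3\theta/16$. ∎

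It remains to design covariates that lead the walk to where data are scarce. We use *typed processes*. Each path draws a type $j\in\{0,\dots,J\}$ with probability $p_j$. Given the type, $X_1,\dots,X_{T-1}$ are i.i.d., and different types have disjoint supports. Such a process is stationary and Markov.

Write $\ell_t$ for the type of path $I_t$. Given all the types and $I_t$, the stage $t$ covariates are still independent, each with the law of its type. A true path never changes type. We will make the walk move steadily to rarer types.

**Parameters.** Put

$$
\eta=\frac1{4d},\quad q=\max\Big\{2,\Big\lfloor\frac{\eta^2\tau_d}{64}\Big\rfloor\Big\},\quad
\frac\gamma{1-\gamma}=\frac{\eta\tau_d}{64q},\quad\lambda=(1-2\eta)\gamma,\quad\beta_d=q^{(1-\eta)\lambda}.
$$

Clearly $\beta_d>1$, and this gives $\beta_d\ge\tau_d/(80d)^2$ when $\eta^2\tau_d<128$. Otherwise $\gamma\ge1-\eta$ and $\eta^2\tau_d/128\le q\le3^d$. Then $\beta_d\ge q^{1-1/d}\ge q/3\ge\tau_d/(80d)^2$.

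Let $c_0=\gamma(1-\gamma)d^{-d/2}/32$, and let $J$ be the largest integer with

$$
q^J\le\min\{\beta_d^{T-1},\ c_0N/k,\ c_0/g\}. \tag{3}
$$

Suppose for now that $J\ge1$. Take $p_j\propto q^{-j}$, so that $q^{-j}/2\le p_j\le q^{-j}$. By (3),

$$
\gamma(1-\gamma)Np_J\ge16k,\qquad\gamma(1-\gamma)d^{-d/2}p_J\ge g. \tag{4}
$$

Set $n_j=q^{J-j}\lfloor(1-\gamma)Np_J/(16k)\rfloor$. Then

$$
16k\le(1-\gamma)Np_j/n_j\le32k. \tag{5}
$$

**Geometry.** Fix $\tau_d$ unit vectors with pairwise distances at least one. A *star* consists of a *hub*, the ball of radius $\alpha$ about the origin, and $\tau_d$ *satellites*, the balls of radius $\alpha^2$ about these vectors.

Let $x$ lie in the satellite centered at $e$. If $\|y\|\le1$ and $\langle e,y\rangle\ge4\alpha$, then

$$
\|x-\alpha y\|\le1-\alpha\langle e,y\rangle+\tfrac32\alpha^2<1-2\alpha^2.
$$

So such hub points $\alpha y$ are closer to $x$ than every other satellite is. Fix $\alpha\le1/10$ so small that they fill at least a third of the hub.

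For $0\le j\le J$, *region* $j$ consists of $n_j$ translates of the star with centers at least 10 apart. It is then scaled to fit in a tiny ball about $\frac{j+1}{4(J+2)}(1,\dots,1)$. Region $J+1$ is the cube $[3/4,1]^d$. We call hubs, satellites and this cube *sites*.

With probability $1-\gamma$, a covariate of type $j$ is uniform on the hubs of region $j$. With probability $\gamma$ it is uniform on the satellites of region $j+1$, or on the cube if $j=J$. Thus the satellites of each type surround hubs of the next rarer type.

The *home* of a point in a hub or in the cube is its own site. The home of a point in a satellite is the part of the hub described above. If regions $0,\dots,J$ are small enough, the following hold.

* **(a)** The whole home of $x$ is strictly closer to $x$ than any site other than the site of $x$ and the hub of its star.
* **(b)** If $x$ is in region $j$ and $i'<i<j$, all of region $i$ is strictly closer to $x$ than all of region $i'$.
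* **(c)** Condition (2) holds.

To check (c), note that a ball of radius $r\le\rho$, centered in a convex set of diameter at most $\rho$, covers at least a fraction $(r/\rho)^d$ of that set. For a center in the cube, this gives mass at least $\gamma p_J(r/\sqrt d)^d\ge gr^d$ by (4). Let the other regions have diameter at most $\rho$, where $\rho^d$ is below the probability of every site in use. A ball centered in one of them has mass at least $r^d$ if $r\le\rho$, and at least $(1-\gamma)p_J\ge g$ otherwise.

Let $N_j$ be the number of training paths of type $j$. Call the types *typical* if $Np_j/2\le N_j\le2Np_j$ for every $j$. By (4), $Np_j\ge64\cdot2^{J-j}$, so this has probability at least $1/2$. Choose $k_0=k_0(d)\ge4$ such that every $k\ge k_0$ satisfies $1/k+e^{-k/4}\le\eta$ and $4e^{-k/4}\le\eta\lambda/2$.

**Lemma 5.** *Let $k\ge k_0$ and condition on typical types. Then*

$$
\mathbb E[\ell_{t+1}-\ell_t\mid I_t]\ \ge\ \lambda\,\mathbf 1\{\ell_t<J\}-\eta\lambda/2.
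$$

*Proof.* Condition also on $x=X_t^{I_t}$. By (4) and (5), the expected number of other points in the home of $x$ is at least $(8k-1)/3\ge2k$. Let $E$ be the event that the home contains at least $k$ points. Then $P(E^c)\le e^{-k/4}$. On $E$, by (a), the walk stays in its site or moves to its hub, so its type does not decrease.

Let $U$ be the number of regions among $0,\dots,J$ that contain fewer than $k$ points. Region $j$ has expected count at least $2k\cdot2^{J-j}$, so $\mathbb EU\le2e^{-k/4}$. By (b), a step from region $j$ ends in a region of index at least $j-1-U$. The type therefore decreases by at most $2\cdot\mathbf 1_{E^c}+U$. The expected decrease is at most $4e^{-k/4}\le\eta\lambda/2$.

If $\ell_t=j<J$, then $x$ lies in a satellite with probability $\gamma$. By (5), the expected number of other points in that satellite is at most

$$
\frac{2Np_j\gamma}{\tau_dn_{j+1}}\le\frac{64\gamma qk}{(1-\gamma)\tau_d}=\eta k.
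$$

So the walk stays in the satellite with probability at most $\eta+1/k$. It moves to the hub, which has type $j+1$, with probability at least $1-\eta-1/k-e^{-k/4}\ge1-2\eta$. The expected increase is thus at least $\lambda$. ∎

*Proof of Theorem 3.* First let $X_1,\dots,X_{T-1}$ be independent and uniform on $[0,1]^d$. This process satisfies (2). Here $\nu_t=k^{-1/2}$ almost surely, so Lemma 4 gives

$$
\mathcal R_k(g)\ge cTk^{-1/2}. \tag{6}
$$

This proves the theorem for $k<k_0$. For $k\ge k_0$, we claim that

$$
\mathcal R_k(g)\ge c_dT(q^Jk/N)^{1/d}. \tag{7}
$$

Suppose $J\le0$. Keep the uniform process and let $r=\frac12(k/(4N))^{1/d}$. On average, at most $k/4$ other points lie within sup-distance $r$ of $X_t^{I_t}$. Hence $P(\Delta_t<r)\le1/4+1/k\le1/2$, and Lemma 4 gives (7).

Suppose $J\ge1$. Use the process constructed above and condition on typical types. Summing Lemma 5 over $t$ gives

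$$
J\ge(T-1)\lambda\big(\bar P(\ell_t<J)-\eta/2\big).
$$

By (3), $J\le(1-\eta)\lambda(T-1)$. Therefore $\bar P(\ell_t=J)\ge\eta/2$.

Given $\ell_t=J$, the point $X_t^{I_t}$ lies in the cube with probability $\gamma$. Let $r=\frac18(k/(8Np_J))^{1/d}$, which is at most $1/8$. The expected number of other points within sup-distance $r$ is then at most $2Np_J(8r)^d=k/4$. As before, $\Delta_t\ge r$ with probability at least $1/2$.

Removing the conditioning, $\bar P(\Delta_t\ge r)\ge\eta\gamma/8$. Since $p_J\le q^{-J}$, Lemma 4 gives (7).

Finally, the maximality of $J$ in (3) gives $q^J\ge c_d\min\{\beta_d^T,N/k,1/g\}$. Combining (6) and (7) completes the proof. ∎

### 4.2 Tuned $k$-Nearest Neighbor Weight Functions

The instance above depends on $k$, so one might hope to escape it by cross-validation. We now allow a different number $k_t$ of neighbors at each stage, chosen with full knowledge of the data and the true problem.

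**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. If $N\ge2$ and $T\ge C\log^3(NT)$, there is a linear program in $\mathcal P(T,1,0)$ on which, with probability at least $1-1/N$,*

$$
R_N\ge\frac{cT}{\log^8(NT)}\qquad\text{simultaneously for all }(k_1,\dots,k_{T-1})\in\{1,\dots,N\}^{T-1}.
$$

For example, take $N=T^4$ with $T$ large. On this instance the dyadic tree has expected regret $O(T^{-1/3})$, while every tuning of $k$NN has expected regret $\Omega(T/\log^8T)$.

The construction places hubs of all sizes in one instance. Put

$$
m=\lceil\log_2(NT)\rceil,\quad\Lambda=2^{50},\quad\eta=\frac1{10m},\quad\delta=\frac1{4m\Lambda},\quad\theta=\eta\delta,\quad J=10m^2,\quad K=C_1m^7,
$$

where $C_1\ge2\Lambda$ is a large absolute constant. Take a typed process with $p_j\propto(1-\eta)^j$, so that $Np_J\le1$. A *scale* is a power of two in $[K/\Lambda,N]$. There are at most $m$ scales.

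Sites are now intervals carrying uniform distributions. The regions of *index* $j$ are as follows.

* For $j\ge1$ and each scale $s$, one region contains $\lfloor\delta Np_j/s\rfloor$ *pairs*. A pair consists of a hub of type $j$ with probability $\Lambda s/N$, and a satellite of type $j-1$ with probability $s/N$.
* One region is a single site of type $j$ with probability $\theta p_j/4$, called the *probe*.
* One region is a single site holding the remaining probability of type $j$. This is positive, since the other sites use at most $(m\delta\Lambda+m\delta+\theta/4)p_j<p_j$.

Place the regions in $[0,1]$ in order of index, with gaps at least $\rho\asymp m^{-3}$. Arrange that every site and every pair has diameter smaller than its distance from the rest of the support. If such a set contains the query and at least $k$ points, it contains all $k$ neighbors. Almost surely there are no ties.

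Let $\ell(x)$ be the type of $x$, let $H=(1+16/\theta)/\rho\asymp m^5$, and define the score

$$
\psi(x,x')=\ell(x')-\ell(x)+H|x-x'|.
$$

A point's type equals the index of its region or is one less. Thus $\ell(x')-\ell(x)\ge-1-|x-x'|/\rho$. It follows that $\psi\ge-1$ always, and that $\psi\ge-1+16/\theta\ge1$ for points in different regions.

Let $G$ be the event that, at every stage:

* each hub and satellite count is within a factor $1\pm\eta$ of its mean, and
* probe $j$ contains at most $\frac12\max\{K,\theta Np_j\}$ points, for every $j$.

There are at most $N$ hubs and satellites, so for large $C_1$,

$$
P(G^c)\le2NTe^{-\eta^2K/(3\Lambda)}+(J+1)Te^{-K/12}\le1/(2N).
$$

**Lemma 6.** *For each $k\in[K,N]$ there is a deterministic function $F_k$ with values in $[-1,-1+8/\theta]$ such that:*

1. *On $G$, the average of $\psi(X_t^i,\cdot)$ over the $k$ nearest neighbors of $X_t^i$ is at least $F_k(X_t^i)$, for all $i$ and $t$.*
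2. *For every $j$, $\ \mathbb E[F_k(X_t)\mid\text{type }j]\ge2\delta$.*

*Proof.* We define $F_k$ on the sites of type $j$.

Suppose $k\ge\theta Np_j$. On $G$, at least half the neighbors of a probe point lie in other regions. Take $F_k=-1+8/\theta$ on the probe and $F_k=-1$ elsewhere. Its conditional mean is 1.

Now suppose $k<\theta Np_j$, which forces $j<J$. Call a scale *fine* if $s<2k/\Lambda$, and *matched* if $2k/\Lambda\le s\le k/4$.

The $k$ neighbors are consecutive sample points. Within a region, they therefore cover some whole pairs and parts of at most two more. On $G$, the fraction of neighbors lying in satellites of a given region of scale $s$ is at most

$$
\sigma_s=\frac{1+3\eta}{\Lambda+1}+\frac{3s}k.
$$

At fine scales $\sigma_s<1$, and we take $F_k=-\sigma_s$ on hubs and $F_k=1-\sigma_s$ on satellites.

At all other scales, each hub has at least $k$ points. At matched scales, each satellite has at most $k/2$ points. Take $F_k=1/2$ on matched satellites and $F_k=0$ on all remaining sites. Property 1 follows.

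Given type $j$, the hubs of scale $s$ have total probability at most $\Lambda\delta$. For $s\le k$, the satellites of scale $s$ have total probability at least

$$
(1-\eta)\delta-s/(Np_j)\ge(1-2\eta)\delta.
$$

In units of $\delta$, a fine scale thus contributes to the conditional mean at least

$$
(1-2\eta)(1-\sigma_s)-\Lambda\sigma_s\ge-5\eta-4\Lambda s/k.
$$

The fine scales sum to less than $4k/\Lambda$, so together they contribute at least $-16.5$. There are at least 47 matched scales, each contributing at least $2/5$. The total exceeds 2. ∎

*Proof of Theorem 4.* Let $G'$ be the event that, for all $2\le t\le T-1$, all $i$, and all $k,k'\in[K,N]$, the average of $F_k(X_t^l)$ over the $k'$ nearest neighbors $l$ of $X_{t-1}^i$ is at least $\delta$.

Given the types and the earlier stages, each such neighbor set is fixed and its summands are independent. Lemma 6 and Hoeffding's inequality give

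$$
P(G'^c)\le TN^3\exp(-K\delta^2\theta^2/32)\le1/(2N)
$$

for large $C_1$, since $\delta^2\theta^2\asymp m^{-6}$.

Fix data in $G\cap G'$ and any sequence $(k_t)$. Let $n$ be the number of stages with $k_t<K$.

*Case 1: $n\le\delta T/16$.* Suppose $t\ge2$ and $k_{t-1},k_t\ge K$. Then $\pi_t$ is a mixture of uniform distributions on the neighbor sets in the definition of $G'$. Hence

$$
\mathbb E\big[\psi(X_t^{I_t},X_t^{I_{t+1}})\mid\text{data}\big]\ge\delta.
$$

There are at most $2n+1$ other stages, and there this expectation is at least $-1$. The type differences telescope, so

$$
J+HA\ge\delta T-4n-3.
$$

For large $C$ we have $J+3\le\delta T/4$. Therefore $A\ge\delta T/(2H)\ge cT/m^6$.

*Case 2: $n>\delta T/16$.* In Lemma 3, let $\xi_t$ be a Bernoulli$(1/(2K))$ variable minus its mean. Any average of fewer than $K$ such values equals $-1/(2K)$ or exceeds $1/(2K)$. Thus $B\ge n/(2K)\ge cT/m^8$.

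Apply Lemma 3 with this law for $\xi_t$ and with $\epsilon$ a sufficiently small multiple of $T/m^8$. Neither choice depends on $(k_t)$. ∎

### 4.3 Kernel Weight Functions

**Theorem 5.** *There are $c,C>0$, depending only on $\phi$, such that for $N\ge2$, $T\ge C\log N$, and every bandwidth $h>0$, some linear program in $\mathcal P(T,1,0)$ has $\mathbb ER_N\ge cT/\log N$ under kernel weights.*

Thus worst-case expected regret at most one requires $N\ge e^{\Omega(T)}$. With a small bandwidth the walk cannot make long jumps. It is instead led to a type represented by only boundedly many paths.

*Proof.* Put $\kappa=\phi(2/3)$. We choose constants $\gamma\le1/4$ and $n_0$ below. If $N<2n_0$, then $\nu_t\ge(2n_0)^{-1/2}$ for any process, and Lemma 4 applies. Otherwise let $J=\lfloor\log_2(N/n_0)\rfloor$.

Suppose $3h(J+1)>1$. Let the covariates be independent and uniform on two points at distance $r=\min\{2h/3,1\}\ge c/\log N$. Every training point receives weight at least $\kappa/N$. So $P(\Delta_t\ge r)\ge\kappa(N-1)/(2N)\ge\kappa/4$, and Lemma 4 applies.

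Suppose $3h(J+1)\le1$. Take a typed process with $p_j\propto2^{-j}$ and put $\mu_j=Np_j$. Then $n_0/2\le\mu_J\le2n_0$. Region $j$ has three points: a satellite at $3hj$, a *bridge* at $3hj+2h/3$, and a hub at $3hj+4h/3$. A covariate of type $j$ is at bridge $j$ with probability $\gamma$, at satellite $j+1$ with probability $\gamma$ if $j<J$, and at hub $j$ otherwise.

The type of the walk rises by one on a step from satellite to bridge, and falls by one on the reverse step. No other step changes it.

Condition on types with $\mu_j/2\le N_j\le2\mu_j$ for all $j$, an event of probability at least $1/2$ for large $n_0$. At a given stage, all counts are within a factor two of their conditional means, except with probability at most $\zeta$. Since the $\mu_j$ are geometric, $\zeta\to0$ as $n_0\to\infty$, uniformly in $J$.

Outside this exceptional event, region $j$ has at most $8\gamma\mu_j$ points at its satellite, at least $\gamma\mu_j/4$ at its bridge, and at least $\mu_j/8$ at its hub. The walk then moves from satellite to bridge with probability at least $\kappa/33$, and back with probability at most $64\gamma$. Therefore

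$$
\mathbb E[\ell_{t+1}-\ell_t\mid I_t]\ge\frac{\gamma\kappa}{33}\mathbf 1\{\ell_t<J\}-64\gamma^2-2\zeta.
$$

Choose $\gamma$, and then $n_0$, so that $64\gamma^2+2\zeta\le\gamma\kappa/132$. For large $C$ we have $T-1\ge132J/(\gamma\kappa)$. Summing over $t$ then gives $\bar P(\ell_t=J)\ge1/2$.

When $\ell_t=J$, the weights are supported on at most $N_J+N_{J-1}\le12n_0$ paths, so $\nu_t\ge(12n_0)^{-1/2}$. Lemma 4 gives $\mathbb ER_N\ge cT$. ∎

## 5 Conclusion

We showed that a linear dependence on the horizon for $k$NN prescriptions requires a mass condition. Without one, the sample complexity grows by a factor $\tau_d^{1+o(1)}$ per stage as $d\to\infty$, and by a factor greater than one in every dimension. Tuning $k$ or using kernel weights does not restore a polynomial bound. Tree weights do, because their matrix on the training sample is doubly stochastic.

These are worst-case bounds for particular methods. The instances depend on $N$, so they are compatible with asymptotic optimality on each fixed problem. Their value functions are uniformly Lipschitz, as Bertsimas and McCord require, but their transition kernels are not. We did not optimize $\beta_d$, which is close to one in low dimension. The exact base for fixed $d$, and the exact growth rate under stagewise tuning, remain open.
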